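# High-Resolution Limits of Gaussian Graph Signal Compression with Uniform Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandlimited graph signals can be compressed by linear sampling followed by fixed-rate uniform scalar quantization. Li, Shlezinger, Zhang, Wang and Eldar posed the joint design problem and studied a relaxation that neglects overload and uses linear recovery. With real-valued level counts, that relaxation is solved by sampling the $K$ in-band Fourier coefficients. We solve the unrelaxed problem at high resolution, for Gaussian signals whose denoised spectral variances have a bounded ratio. If $\bar w$ is their geometric mean and the budget is $R\to\infty$ nats per coefficient, the least excess mean-squared error is

$$(1+o(1))\,\frac23K\bar w\,e^{-2R}\min_{m=0,1,2,\dots}e^{mR/K}\Big(\ln R+\frac{2R}{m+1}\Big),$$

uniformly in $K$ and in the graph. In this limit, Fourier sampling is optimal when the total budget is at least $K^2$ bits, and suboptimal when the budget is smaller by a constant factor. For $K\ge R^2$ it loses a factor of $2R/\ln R$. The optimum is attained by adding parity samples of decreasing resolution, which repair overloaded coefficients. The converse covers all sampling matrices, level allocations, supports and decoders.

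## I. Introduction

Data collected over a network often concentrates on a few graph frequencies, and can then be described by a few linear samples. To be stored, these samples must be quantized. The simplest device for doing so is the uniform quantizer, whose design involves one tradeoff: a wide support makes its cells coarse, while a narrow support causes overload.

Li *et al.* [1] formulated the joint design of the sampling matrix and the uniform quantizers under a total bit budget, allowing each sample its own number of levels. Their problem (P1) uses the conditional-mean decoder. Following the task-based quantization framework of [2], they relaxed it by assuming linear recovery and no overload. For real-valued level counts, they showed that the relaxation is solved by Fourier sampling [1, Thm. 1], which here is the Karhunen–Loève transform.

Other analyses lead to the same transform. It is optimal for Gaussian sources among orthogonal transforms [3]. Bernardo *et al.* [4] account for overload and obtain it again, assuming linear recovery and uncorrelated quantizer inputs. Its performance follows from the work of Hui and Neuhoff [5]: the best $M$-level uniform quantizer of a standard Gaussian has mean-squared error (MSE) asymptotic to $\frac43M^{-2}\ln M$. At $R$ nats per coefficient, Fourier sampling therefore exceeds the distortion-rate function by a factor of $4R/3$.

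Redundancy is a known remedy for overload. Laska *et al.* [6] discard saturated compressive measurements and recover the signal from the rest. Erasure correction by real-valued codes and frames goes back to [7], [8], and the resulting noise amplification is studied in [9]. We borrow these ideas. To our knowledge, earlier work does not determine the best distortion when the redundant samples are charged to the same bit budget.

In this work we determine it at high resolution, for Gaussian signals with a bounded ratio between the denoised spectral variances. The factor $4R/3$ can be lowered as far as $\frac23\ln R$, and we give the optimal factor for every bandwidth. The optimal design relies on the unequal level allocation allowed in [1], even when the spectrum is flat. For flat spectra with $R\ll K\le R^{3/2}$, we show that requiring identical quantizers doubles the asymptotic excess MSE.

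Section II describes the model. Section III presents the design, the converse and their consequences, and Section IV concludes. The proofs appear in the Appendix.

Bold letters denote vectors and matrices, and $x_+=\max\{x,0\}$. Entropy $H$ and differential entropy $h$ are in nats. We write $f\ll g$ for $f=o(g)$.

## II. System Model

We recall the signal model of [1] in Subsection II-A and state the design problem in Subsection II-B.

### A. Bandlimited Graph Signal Model

Let $\mathbf U$ be the orthonormal Fourier basis of a graph with $N$ nodes, and let $\mathbf U_K$ hold its first $K$ columns. The observation $\mathbf x$ is $\mathbf U_K\mathbf c$ plus independent white Gaussian noise of variance $\sigma_0^2$. The entries $c_i\sim\mathcal N(0,\sigma_i^2)$ are independent. For $i\le K$, define

$$z_i=\frac{(\mathbf U^T\mathbf x)_i}{\sqrt{\sigma_i^2+\sigma_0^2}},\qquad w_i=\frac{\sigma_i^4}{\sigma_i^2+\sigma_0^2},\qquad \bar w=\Big(\prod_{i=1}^K w_i\Big)^{1/K}.$$

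Then $\mathbf z\sim\mathcal N(0,\mathbf I_K)$, and $\tilde{\mathbf c}=\mathbb E[\mathbf c\mid\mathbf x]$ has entries $\sqrt{w_i}\,z_i$. We fix $\kappa\ge1$ and assume throughout that

$$0<\max_i w_i\le\kappa\min_i w_i. \tag{1}$$

### B. Problem Formulation

**Definition 1.** A uniform quantizer with $M_v$ levels, support $\gamma$ and center $\beta$ divides $[\beta-\gamma,\beta+\gamma]$ into $M_v$ equal cells. It extends the two outer cells to infinity and reports the cell containing its input. It is *overloaded* when the input lies outside this interval.

Our designs use $\beta=0$ and even $M_v$, which gives exactly the quantizer of [1, Def. 4].

A system consists of a matrix $\mathbf\Psi\in\mathbb R^{P\times N}$ and one uniform quantizer for each entry of $\mathbf{\Psi x}$, subject to

$$\sum_{v=1}^P\ln M_v\le\ln M=KR. \tag{2}$$

Let $Y$ collect the quantizer outputs. Problem (P1) of [1] minimizes $\mathbb E\|\mathbf c-\mathbb E[\mathbf c\mid Y]\|^2$. By orthogonality, this equals the constant $\mathbb E\|\mathbf c-\tilde{\mathbf c}\|^2$ plus the excess MSE

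$$D=\sum_{i=1}^K w_i\,\mathbb E\big(z_i-\mathbb E[z_i\mid Y]\big)^2 .$$

Let $D^*$ be the infimum of $D$ over all systems, with any $P$. Let $D_{\rm F}$ be the infimum for Fourier sampling, $\mathbf\Psi=\mathbf U_K^T$, with the levels and supports still optimized.

All limits are taken as $R\to\infty$. Implied constants and rates of convergence depend only on $\kappa$, unless a regime for $K$ is specified.

## III. Optimal Joint Sampling and Quantization

Subsection III-A states the optimal distortion. Subsections III-B and III-C give the matching upper and lower bounds. Subsection III-D compares the optimum with existing designs, and Subsection III-E discusses its scope.

### A. Optimal Distortion

Define

$$\Phi(K,R)=\min_{m=0,1,2,\dots}e^{mR/K}\Big(\ln R+\frac{2R}{m+1}\Big). \tag{3}$$

For large $R$ we have $\ln R\le\Phi\le2R+\ln R\le3R$. Taking $m=\lfloor R/\sqrt{\ln R}\rfloor$ shows that

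$$\Phi(K,R)=(1+o(1))\ln R\qquad\text{for }K\ge R^2. \tag{4}$$

**Theorem 1.** Under (1), as $R\to\infty$,

$$D^*=(1+o(1))\,\tfrac23K\bar w\,e^{-2R}\,\Phi(K,R),$$

uniformly over $K\ge1$ and over all graphs.

*Proof:* Combine Propositions 1 and 2 below. ∎

### B. Compression System Design

We quantize the $K$ Fourier coefficients with a deliberately narrow support, and treat outputs in the outer cells as erasures. We also quantize a few linear combinations of the coefficients, called parity samples. The decoder finds the erased coefficients by solving a linear system.

Most parity samples do not need full resolution. Roughly speaking, the $k$th one is used only when at least $k$ erasures occur. If this has probability $e^{-kb}$, then a rate of $R-kb/2$ suffices for that sample. With $b=2R/(m+1)$, these rates sum to $mR/2$, which accounts for the factor $e^{mR/K}$ in (3).

**Proposition 1.** Under (1), as $R\to\infty$, there is a system without dither that uses $P=K+O(K\ln R/R)$ samples and achieves

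$$D\le(1+o(1))\tfrac23K\bar w e^{-2R}\Phi(K,R).$$

*Proof:* See Appendix A. ∎

In particular, the requirement $P<N$ of [1] is met for large $R$ whenever $N\ge2K$.

### C. Converse Bound

A general system may use correlated samples, off-center supports, or many coarse quantizers. None of these improves on Proposition 1.

**Proposition 2.** Under (1), as $R\to\infty$, every system satisfies

$$D\ge(1-o(1))\tfrac23K\bar w e^{-2R}\Phi(K,R).$$

This remains true if dither independent of the signal and noise is added before quantization, even if the decoder knows it.

*Proof:* See Appendix B. ∎

The proof measures each support against the standard deviation of its sample given the preceding samples. This ratio controls both the error inside a cell and the probability of simultaneous overloads. A geometric argument then shows that $k$ simultaneous overloads leave an error governed by the $(K+k)$th largest level count.

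### D. Comparison with Existing Designs

We first quantify the loss of Fourier sampling.

**Corollary 1.** Under (1), as $R\to\infty$, we have $D_{\rm F}/D^*=(1+o(1))\,2R/\Phi(K,R)$. In particular:

| Regime | Asymptotic value of $D_{\rm F}/D^*$ |
|---|---|
| $K^2\le\log_2M$ | $1$ |
| $K^2/\log_2M\to\alpha\in(1,\infty)$ | $\max_{m\ge0}(m+1)2^{-m/\alpha}>1$ |
| $R\ll K\ll R^2/\ln R$ | $K/(eR)$ |
| $K\ge R^2$ | $2R/\ln R$ |

*Proof:* See Appendix C. ∎

Thus redundant samples begin to pay off exactly when the bandwidth exceeds the number of bits per coefficient.

Next, let $D_{\rm id}$ be the infimum of $D$ when all quantizers have the same number of levels, as in [2]. The sampling matrix, the supports and $P$ remain free.

**Theorem 2.** Suppose that all $w_i$ are equal and $K\le R^{3/2}$. As $R\to\infty$,

$$D_{\rm id}=(1+o(1))\,\tfrac43K\bar wRe^{-2R}\min_{m=0,1,2,\dots}\frac{e^{2mR/K}}{m+1}.$$

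If also $K\gg R$, then $D_{\rm id}/D^*\to2$.

*Proof:* See Appendix D. ∎

In this range, unequal levels gain 3 dB although all coefficients have the same variance.

### E. Discussion

For supports of $\eta$ standard deviations, the relaxation in [1, Thm. 1] gives an excess MSE of at most $\frac23\eta^2K\bar we^{-2R}$ at high resolution. Since $\Phi\to\infty$, Proposition 2 shows that no actual system attains this value for fixed $\eta$ and large $R$. The true optimum is obtained by replacing $\eta^2$ with $\Phi(K,R)$.

The converse also covers the frequency-domain graph filters of [1], whereas our construction uses an unconstrained filter. Non-uniform quantizers and entropy coding can avoid the growing factor $\Phi$ [10], but they lie outside (P1). Our error terms decay slowly, and we make no claim for budgets of a few bits per coefficient.

## IV. Conclusions

We determined the high-resolution optimum of linear sampling with fixed-rate uniform quantization, for Gaussian bandlimited graph signals satisfying (1). In this limit, Fourier sampling is optimal down to a budget of $K^2$ bits. Below that threshold it is better to allow overloads and repair them with graded parity samples, and the gain grows to $2R/\ln R$.

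## Appendix

We scale the weights so that $\bar w=1$, which gives $1/\kappa\le w_i\le\kappa$, and take $R$ sufficiently large. For $x\ge0$, the Gaussian tail $T(x)=\Pr(|z_1|>x)$ satisfies

$$\tfrac12e^{-(x+1)^2/2}\le T(x)\le e^{-x^2/2}. \tag{5}$$

### A. Proof of Proposition 1

Assume first that $K\le R^3$. Let $m$ attain (3), and put $b=2R/(m+1)$. Since $\Phi\le3R$, we have $e^{mR/K}\le R$, so $m\le K\ln R/R$.

In each case below we choose a number $\lambda=(1+o(1))(\ln R+b)$ and parity samples of total rate $B\le mR/2+o(K)$. Set $R_0=R-B/K$. Quantize $z_i$ with

$$\gamma=\sqrt{2\lambda}+1,\qquad M_i=2\big\lfloor\sqrt{w_i}\,e^{R_0}/2\big\rfloor .$$

Then (2) holds. The steps $\Delta_i=2\gamma/M_i$ have maximum $\Delta=O(Re^{-R})$.

Call $z_i$ erased if it falls in an outer cell. Erasures are independent, and each has probability at most $p=e^{-\lambda}$. Decode each unerased coefficient by its cell midpoint. The Gaussian density varies by a factor of at most $e^{\gamma\Delta}$ on an inner cell. The unerased coefficients therefore contribute at most

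$$(1+o(1))\sum_i\frac{w_i\Delta_i^2}{12}\le(1+o(1))\tfrac23Ke^{-2R}\Phi. \tag{A.1}$$

It remains to show that the erased coefficients contribute $o(K\Delta^2)+o(e^{-2R})$, which is negligible compared with (A.1).

We clip their estimates to $[-R,R]$, and use zero when no estimate is specified. Let $\mathcal E$ be the event that some $|z_i|>R$ or some parity quantizer is overloaded. In both cases below, $\Pr(\mathcal E)=O(R^3e^{-R^2/2})$. By Cauchy–Schwarz, this event contributes $o(e^{-2R})$. Outside $\mathcal E$, clipping cannot increase the error, and the total squared error is at most $4KR^2$.

*Case 1: $K\le R^{3/2}$.* Here $b\ge\sqrt R/\ln R$, so we may take $\lambda=b+20\ln R$. For $k=1,\dots,m$, quantize the parity sample

$$\sum_{i=1}^K(i/K)^{k-1}z_i$$

with support $KR$ and $2\lceil e^{R-kb/2}\rceil$ levels. Then $B\le mR/2+m\ln4$. No parity quantizer is overloaded when all $|z_i|\le R$.

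Suppose there are $s$ erasures, with $1\le s\le m$. Subtract the decoded coefficients from the first $s$ quantized parity samples. This gives a Vandermonde system for the erased coefficients. Outside $\mathcal E$, each equation has error at most

$$KRe^{-R+sb/2}+K\Delta\le R^3e^{-R+sb/2}.$$

Each row of the inverse matrix lists the coefficients of a Lagrange polynomial. The nodes lie in $[0,1]$ and are at least $1/K$ apart, so the absolute row sums are at most $(2K)^{s-1}$.

At least $s$ erasures occur with probability at most $(Kp)^s=(KR^{-20})^se^{-sb}$. The expected squared error outside $\mathcal E$ is therefore at most

$$e^{-2R}R^6\sum_{s\ge1}s\,(4K^3R^{-20})^s+4KR^2(KR^{-20})^{m+1}e^{-2R}=o(e^{-2R}).$$

*Case 2: $R^{3/2}<K\le R^3$.* Take

$$\lambda=\ln R+b+2\ln\ln R,\qquad \ell=\Big\lceil\frac K{R\ln R}\Big\rceil,\qquad n=m+2\ell+1.$$

The parity samples are $\mathbf{Gz}$, where $\mathbf G$ is an $n\times K$ matrix of independent standard Gaussians. The $k$th has support $R^4$ and

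$$2\big\lceil R^{10}\exp\big(R-(k-2\ell-1)_+b/2\big)\big\rceil$$

levels. Thus $B\le(2\ell+1)R+mR/2+O(n\ln R)=mR/2+o(K)$. Given $\mathbf z$ with all $|z_i|\le R$, a parity overload has probability at most $ne^{-R^3/2}$.

Suppose the erased set $S$ has size $s$, with $1\le s\le m+\ell$. Apply least squares to the first $s+\ell+1$ parity samples. Restricting $\mathbf G$ to these rows, the error is

$$\mathbf G_S^\dagger(\mathbf G_{S^c}\mathbf e+\mathbf q).$$

Here subscripts select columns, $\mathbf e$ is the error in the unerased coefficients, and $\mathbf q$ is the parity quantization error.

Given $\mathbf z$, both $S$ and $\mathbf e$ are fixed, and $\mathbf G_S$ and $\mathbf G_{S^c}$ are independent. An $r\times s$ standard Gaussian matrix with $r>s+1$ has a pseudoinverse of mean squared Frobenius norm $s/(r-s-1)$, by the inverse Wishart mean formula. Here this equals $s/\ell$. Averaged over $\mathbf G$, the squared error outside $\mathcal E$ is thus at most

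$$\frac{2s}{\ell}\Big(K\Delta^2+nR^{-12}e^{-2R+(s-\ell)_+b}\Big). \tag{A.2}$$

We have $\mathbb E|S|\le Kp\le\ell e^{-b}/\ln R$, so the first term of (A.2) averages to $o(K\Delta^2)$. For $s\ge\ell$,

$$\Pr(|S|\ge s)\le(eKp/s)^s\le e^{-s-sb}.$$

Hence the second term averages to at most $2n^3R^{-12}e^{-2R}$, which is $o(e^{-2R})$ because $n\le R^3$. The event $|S|>m+\ell$ contributes at most $4KR^2e^{-\ell-2R}$, which is $o(e^{-2R})$ because $\ell\ge\sqrt R/\ln R$. Some fixed $\mathbf G$ does at least as well as this average.

*Case 3: $K>R^3$.* Split the coefficients into blocks with sizes between $R^{5/2}$ and $3R^{5/2}$. Give a block whose weights have geometric mean $\bar w'$ the rate $R+\frac12\ln\bar w'$ per coefficient. These rates satisfy (2). By Case 2 and (4), each block achieves MSE $(1+o(1))\frac23e^{-2R}\ln R$ per coefficient.

In all cases, the number of parity samples is $O(K\ln R/R)$. ∎

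### B. Proof of Proposition 2

#### 1) Reduction and entropy bounds

Reveal the out-of-band part of $\mathbf x$ and any dither to the decoder. They are independent of $\mathbf z$, so conditioning on them only shifts the quantizer centers. It therefore suffices to prove a uniform bound for outputs $Y_v$ obtained by quantizing

$$y_v=\mathbf a_v^T\mathbf z,\qquad\|\mathbf a_v\|=1,$$

with arbitrary centers $\beta_v$ and supports $\eta_v$. A zero row may be replaced by any unit vector, since this only helps the decoder.

Put $R_v=\ln M_v$, sort so that $R_1\ge R_2\ge\cdots$, and pad the list with one-level quantizers. By (2), at most $2KR$ quantizers have more than one level, and $R_v\le R$ for $v\ge K$. Also,

$$\#\{v:R_v\ge R-s\}\le K(1+2s/R),\qquad0\le s\le R/2. \tag{B.1}$$

We may assume $D\le2KRe^{-2R}$, since otherwise we are done. The unweighted error then satisfies

$$D_0:=\mathbb E\|\mathbf z-\mathbb E[\mathbf z\mid Y]\|^2\le2\kappa KRe^{-2R}. \tag{B.2}$$

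Suppose that, given side information $V$, a $d$-dimensional orthogonal projection of $\mathbf z$ is Gaussian with covariance $\nu^2\mathbf I_d$. The Gaussian maximum-entropy bound gives

$$D_0\ge d\nu^2e^{-2H(Y\mid V)/d}. \tag{B.3}$$

With no side information, (B.2), (B.3) and $H(Y)\le\sum_vH(Y_v)$ give

$$\sum_v\big(R_v-H(Y_v)\big)\le K\ln R. \tag{B.4}$$

For a set $S$ of $K-d$ indices, let $V$ be the projection of $\mathbf z$ on a $(K-d)$-dimensional subspace containing all $\mathbf a_v$, $v\in S$. Then $H(Y\mid V)\le KR-\sum_{v\in S}R_v$, and so

$$\sum_{v\in S}(R_v-R)\le\frac d2\ln\frac{2\kappa RK}{d}. \tag{B.5}$$

For $d=0$ this holds with right side zero, by (2). The right side increases with $d\in[0,K]$.

We also need an upper bound on entropy. If $V$ is jointly Gaussian with $y_v$ and $\operatorname{Var}(y_v\mid V)\le\nu^2\le1/4$, then

$$H(Y_v\mid V)\le\psi(M_v\nu),\qquad\psi(x)=\ln(1+x)+2\min\{1,\sqrt x\}. \tag{B.6}$$

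To see this, let $\hat y=\mathbb E[y_v\mid V]$. It has density at most one and is independent of $y_v-\hat y$. Each threshold therefore separates $\hat y$ from $y_v$ with probability at most $\nu$. The difference between their cell indices has mean absolute value at most $x=M_v\nu$. Since the geometric law maximizes entropy for a given mean, the entropy of this difference is at most

$$\ln(1+x)+x\ln(1+1/x)+\min\{1,x\}\ln2\le\psi(x).$$

#### 2) Error inside the cells

Set

$$t=R^{1/4},\qquad\varepsilon=R^{-1/2},\qquad\tau=e^{-2t},\qquad\delta=1/\ln^2R.$$

Let $J=\{v:R_v>R+t\}$ and $F=\{v\le K:|R_v-R|\le t\}$. Then $|J|<K$, and (B.5) gives $|J|\le K\ln R/t$.

**Lemma B.1.** There is a set $I\subseteq F$ of size $k_*=K-|J|-\lfloor\varepsilon K\rfloor$ such that each $\mathbf a_j$, $j\in I$, is at distance at least $\tau$ from the span of the other vectors indexed by $J\cup I$.

*Proof:* Suppose not. We first find a subspace $E$ of dimension at most $|J|+k_*-1$ that contains the vectors indexed by $J$ and is within $\tau$ of every vector indexed by $F$.

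Project the latter vectors onto the orthogonal complement of the former. If the projections have rank below $k_*$, take $E$ to be the span of both families. Otherwise choose $I\subseteq F$ of size $k_*$ to maximize the volume spanned by the projections. By assumption, some $\mathbf a_j$, $j\in I$, is within $\tau$ of the span $E$ of the other vectors indexed by $J\cup I$. Exchanging $j$ for another index cannot increase the volume, so every vector indexed by $F$ is within $\tau$ of $E$.

Now $d=\dim E^\perp>\varepsilon K$. Let $V$ consist of the projection of $\mathbf z$ on $E$ and a copy of its projection on $E^\perp$ corrupted by white Gaussian noise. Choose the noise so that the posterior covariance is $\nu^2\mathbf I_d$, with $\nu=Re^{-R}$.

Given $V$, the samples in $J$ are known, and those in $F$ have standard deviation at most $\tau\nu$. Every other sample either has $R_v<R-t$, or has $v>K$ and $R-t\le R_v\le R$. By (B.1), at most $2Kt/R$ are of the second kind. Hence (B.6) gives

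$$H(Y\mid V)\le(K+2KR)\psi(Re^{-t})+\frac{2Kt}R\psi(R)\le\varepsilon K<d.$$

By (B.3), $D_0\ge e^{-2}KR^{3/2}e^{-2R}$, which contradicts (B.2). ∎

For $j\in I$, let $y_{<j}$ collect the samples $y_v$ with $v\in J\cup I$ and $v<j$. Let $r_j\in[\tau,1]$ be the standard deviation of $y_j$ given $y_{<j}$. Equivalently, $r_j$ is the distance from $\mathbf a_j$ to the span of the corresponding vectors.

**Lemma B.2.** All but $O(KR^{-1/8})$ indices $j\in I$ satisfy

$$\mathbb E\operatorname{Var}(y_j\mid y_{<j},Y)\ge(1-o(1))\frac{\min\{\eta_j,R\}^2}{3M_j^2}. \tag{B.7}$$

*Proof:* Extend the threshold grid of quantizer $j$ to the whole line. If its step exceeds $e^{-R+2t}$, subdivide it evenly to obtain a step in $[\frac12e^{-R+2t},e^{-R+2t}]$. Since $M_j\ge e^{R-t}$, the resulting step satisfies

$$2\min\{\eta_j,R\}/M_j\le\Delta_j'\le e^{-R+2t}.$$

Let $Y_j'$ be the index of the cell of this grid containing $y_j$. Let $u_j\in[0,1)$ be the relative position of $y_j$ in that cell. Note that $Y_j'$ determines $Y_j$.

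Let $V$ consist of $y_J$ and a copy of $\mathbf z$ corrupted by white Gaussian noise. Choose the noise so that this copy alone gives posterior covariance $\nu^2\mathbf I_K$, with $\nu=e^{-R+5t}$. Given $V$ and $y_{I\setminus\{j\}}$, the variable $y_j/\Delta_j'$ is Gaussian with standard deviation $s\ge\nu\tau/\Delta_j'\ge e^t$.

Under this conditioning, $H(Y_j')+h(u_j\mid Y_j')=\frac12\ln(2\pi es^2)$. Adding an independent uniform variable on $[0,1)$ to $Y_j'$ gives a variable with differential entropy $H(Y_j')$ and standard deviation at most $s+1$. Therefore

$$h(u_j\mid Y_j',V,y_{I\setminus\{j\}})\ge-\ln(1+1/s)\ge-e^{-t}.$$

Since conditioning reduces entropy, the chain rule gives $h(u_I\mid Y_I',V)\ge-Ke^{-t}$.

The outputs indexed by $J\cup I$ are determined by $(Y_I',V)$. Every other quantizer has $R_v\le R+t$. By (B.1), at most $\varepsilon K+12Kt/R$ of them have $R_v\ge R-6t$. Thus (B.6) gives

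$$H(Y\mid Y_I',V)\le\Big(\varepsilon K+\frac{12Kt}R\Big)\psi(e^{6t})+2KR\,\psi(e^{-t})=O(KR^{-1/4}).$$

Consequently, the nonnegative numbers

$$\iota_j=-h\big(u_j\mid (u_i)_{i\in I,\,i<j},Y_I',V,Y\big)$$

sum to $O(KR^{-1/4})$. All but $O(KR^{-1/8})$ of them are at most $R^{-1/8}$.

Each $\iota_j$ is the mean relative entropy of the conditional law of $u_j$ from the uniform law. By Pinsker's and Jensen's inequalities, the mean conditional variance of $u_j$ is at least $1/12-\sqrt{\iota_j}$. The conditioning variables determine $(y_{<j},Y)$, so (B.7) follows. ∎

We next bound the supports. Let $p_j$ be the overload probability of quantizer $j$. A centered interval has the largest Gaussian mass among intervals of its length, so $p_j\ge T(\eta_j)$. Conditioning on the overload event gives

$$H(Y_j)\le2\ln2+(1-p_j)R_j.$$

By (B.4), $\sum_{j\in I}p_j\le2K\ln R/R$. Hence all but $\delta K$ indices in $I$ have $p_j\le2\ln^3R/R$. By (5), these indices satisfy

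$$\eta_j^2/2\ge(1-o(1))\ln R. \tag{B.8}$$

Let $I_1\subseteq I$ consist of the indices satisfying (B.7) and (B.8). Then $|I_1|\ge(1-2\delta)K$. Put $\zeta_j=\min\{\eta_j,R\}/r_j$ and $n_0=\lfloor\delta K\rfloor+1$, and define:

- $L$, the $n_0$ indices in $I_1$ with the smallest $\zeta_j$;
- $\zeta=\max_{j\in L}\zeta_j$ and $\lambda=\zeta^2/2$;
- $I_2=\{j\in I_1:\zeta_j\ge\zeta\}$ and $n=|I_2|$.

Then $\lambda\ge(1-o(1))\ln R$ and $(1-3\delta)K\le n\le K$.

Write $y_v=\tilde{\mathbf a}_v^T\tilde{\mathbf c}$, where $\tilde{\mathbf a}_v=\operatorname{diag}(w_i^{-1/2})\mathbf a_v$. Apply Gram–Schmidt to these vectors for $v\in J\cup I$, in increasing order, and let $\rho_j$ be the residual lengths. Summing the errors along the resulting orthonormal directions gives

$$D\ge\sum_{j\in I_2}\rho_j^{-2}\,\mathbb E\operatorname{Var}(y_j\mid y_{<j},Y).$$

To compare $\rho_j$ with $r_j$, discard dependent vectors in $J$ and complete the ordered family to a basis. Each ratio of corresponding residual lengths lies in $[\kappa^{-1/2},\kappa^{1/2}]$. The product of all $K$ ratios is $\prod_iw_i^{-1/2}=1$. Hence $\prod_{j\in I_2}(\rho_j/r_j)^2\le\kappa^{K-n}=e^{o(K)}$.

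The arithmetic–geometric mean inequality and (B.7) now give

$$D\ge(1-o(1))\,\tfrac23Ke^{-2R}\,\lambda\exp\Big(-\frac2n\sum_{j\in I_2}(R_j-R)\Big). \tag{B.9}$$

By (B.5) with $d\le3\delta K$, the sum in the exponent is at most $O(K/\ln R)$. The proposition follows if $\lambda>3R$. By (4), it also follows if $K\ge R^2$. From now on we assume

$$K<R^2,\qquad\lambda\le3R.$$

#### 3) Simultaneous overloads

For $v\le K$, put $g_v(\mathbf z)=|\mathbf a_v^T\mathbf z-\beta_v|-\eta_v$. Let $X$ be the number of indices $v\le K$ with $g_v>1/R$.

**Lemma B.3.** For $0\le k\le K$,

$$\Pr(X\ge k)\le R^{16}M_{K+k}^2e^{-2R}.$$

*Proof:* Let $\omega=1/(4R^3)$, and draw $\mu$ uniformly from $[0,1/R]$. For fixed $\mathbf z$, some $g_v$ lies within $\omega$ of $\mu$ with probability at most $2\omega RK\le1/2$. Gaussian concentration gives $\Pr(\|\mathbf z\|>2R)\le e^{-R^2/2}$. We can therefore fix $\mu$ so that the set

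$$A=\{X\ge k,\ \|\mathbf z\|\le2R,\ |g_v-\mu|>\omega\text{ for all }v\le K\}$$

satisfies $\Pr(A)\ge\frac12\Pr(X\ge k)-e^{-R^2/2}$.

For $\mathbf z\in A$, let $S(\mathbf z)$ consist of the first $k$ indices with $g_v>\mu$. For each such set $S$, choose a unit vector $\boldsymbol\theta_S$ orthogonal to the $K-1$ vectors $\mathbf a_v$ with $v<K+k$ and $v\notin S$. Define

$$\pi_s(\mathbf z)=\mathbf z+s\boldsymbol\theta_{S(\mathbf z)},\qquad0\le s\le\omega.$$

Each $g_v$ is 1-Lipschitz, so the signs of $g_v-\mu$ do not change along this segment. Thus $S(\mathbf z)$ can be read from $\pi_s(\mathbf z)$, and $\pi_s$ is an injective piecewise translation on $A$. It multiplies the Gaussian density by at least $e^{-2R\omega-\omega^2/2}\ge1/2$. Writing $\hat{\mathbf z}$ for the optimal decoder, we obtain for each $s$

$$D_0\ge\tfrac12\,\mathbb E\Big[\mathbf 1_A\big\|\pi_s(\mathbf z)-\hat{\mathbf z}\big(Y(\pi_s(\mathbf z))\big)\big\|^2\Big]. \tag{B.10}$$

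All outputs with $v<K+k$ are constant along the segment. Indeed, those in $S$ remain overloaded on the same side, and the others have constant inputs. The remaining quantizers cut the segment into at most $q=2R^3M_{K+k}$ intervals.

On an interval of length $l$ the decoder is constant, so the squared error integrates to at least $l^3/12$. By convexity, its average over $s\in[0,\omega]$ is at least $\omega^2/(12q^2)$. Averaging (B.10) and using (B.2) gives

$$\Pr(A)\le24q^2D_0/\omega^2=O(R^{15})M_{K+k}^2e^{-2R},$$

which proves the lemma. ∎

The case $k=0$ gives $R_v\ge R-8\ln R$ for all $v\le K$. Let $B=\sum_{k\ge1}R_{K+k}$. By (2),

$$\sum_{j\in I_2}(R_j-R)\le-B+8(K-n)\ln R=-B+o(K).$$

Hence (B.9) yields

$$D\ge(1-o(1))\,\tfrac23Ke^{-2R}\,\lambda e^{2B/K}. \tag{B.11}$$

For $j\in L$, we have $\zeta_j\le\sqrt{6R}<R$, so $\zeta_j=\eta_j/r_j$. Since $\eta_j\ge1$ by (B.8), it follows that $r_j\ge1/R$. Whatever the conditional mean of $y_j$,

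$$\Pr(g_j>1/R\mid y_{<j})\ge T(\zeta+1)=:p.$$

By (5), $\ln(1/p)\le\lambda+O(\sqrt\lambda)$. Revealing the samples in order shows that $X$ stochastically dominates a binomial variable with parameters $n_0$ and $p$.

For $1\le k\le n_0$, form $k$ disjoint groups of $\lfloor n_0/k\rfloor$ binomial trials. Each group contains a success with probability at least $\frac14\min\{1,n_0p/k\}$. Lemma B.3 therefore gives

$$2R_{K+k}\ge2R-16\ln R-k\ln\Big(4\max\Big\{1,\frac k{n_0p}\Big\}\Big). \tag{B.12}$$

#### 4) Optimization

By (B.11), it remains to show that $\lambda e^{2B/K}\ge(1-o(1))\Phi$.

Suppose first that $K\le R/\ln^2R$. If $\lambda\ge2R-4R/\ln R$, the claim follows from $\Phi\le2R+\ln R$. Otherwise, (B.12) with $k=1$ gives

$$2B\ge2R-\lambda-O(\sqrt R)\ge3R/\ln R.$$

Then $e^{2B/K}\ge R^3$, and the claim again follows.

Now suppose that $K>R/\ln^2R$. Put $k_0=\lceil2K\ln R/R\rceil+1$, so that $k_0\le3K\ln^2R/R\le n_0$. For $k\le k_0$, we have $k/n_0\le3\ln^4R/R$. The last logarithm in (B.12) is thus at most

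$$b=(\lambda-\ln R)_++C(\sqrt\lambda+\ln\ln R)$$

for a suitable constant $C>0$. Since $\lambda\ge(1-o(1))\ln R$, we have $\ln R+b=(1+o(1))\lambda$. Summing (B.12) and using $R_{K+k}\ge0$ gives

$$\frac{2B}K\ge\frac1K\sum_{k=1}^{k_0}(2R-kb)_+-o(1).$$

If $k_0b<2R$, the sum is at least $R(k_0-1)\ge2K\ln R$, and the claim follows. Otherwise all terms beyond $k_0$ vanish, so $\lambda e^{2B/K}\ge(1-o(1))f(b)$, where

$$f(b)=(\ln R+b)\exp\Big(\frac1K\sum_{k\ge1}(2R-kb)_+\Big).$$

The function $\ln f$ is increasing for $b\ge2R$, and concave between consecutive points $b_m=2R/(m+1)$. At these points,

$$f(b_m)=e^{mR/K}\Big(\ln R+\frac{2R}{m+1}\Big).$$

Hence $f(b)\ge\Phi$ for every $b>0$. ∎

### C. Proof of Corollary 1

Under Fourier sampling the coordinates decouple. Let $d_i$ be the MSE of $z_i$, and let $R_i$ be its rate. Theorem 1 with $K=1$, like [5], gives the scalar optimum $(\frac43+o(1))R_ie^{-2R_i}$ as $R_i\to\infty$. It is attained without parity samples. The allocation $R_i^*=R+\frac12\ln w_i$, with the levels rounded down, therefore gives $D_{\rm F}\le(\frac43+o(1))KRe^{-2R}$.

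For the reverse inequality, fix $\xi\in(0,1/2)$ and put $D_1=\frac43(1-2\xi)Re^{-2R}$. For large $R$,

$$w_id_i\ge D_1\big(1-2(R_i-R_i^*)\big).$$

When $R_i\ge(1-\xi)R$, this follows from the scalar optimum and $e^{-x}\ge1-x$. Otherwise it follows from the Shannon bound $d_i\ge e^{-2R_i}\ge e^{2\xi R}e^{-2R}$. Summing gives $D_{\rm F}\ge KD_1$. Letting $\xi\to0$ proves the formula for $D_{\rm F}/D^*$.

For the first two rows of the table, write $e^{mR/K}=2^{m(\log_2M)/K^2}$ in (3). We have $2^m\ge m+1$ for all $m$, while $2^{1/\alpha}<2$ for $\alpha>1$. For the third row, take $m=\lfloor K/R\rfloor$ and use

$$\frac{e^{mR/K}}{m+1}\ge e^{1-R/K}\,\frac RK\qquad\text{for all }m\ge0.$$

This gives $\Phi=(1+o(1))2eR^2/K$. The last row follows from (4). ∎

### D. Proof of Theorem 2

For the upper bound, the minimizing $m$ is at most $K/(2R)$. Use Case 1 of Appendix A with this $m$, giving all $K+m$ quantizers $2\lfloor e^{R_0}/2\rfloor$ levels, where

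$$R_0=\frac{KR}{K+m}\ge R-\frac{mR}K\ge R-\frac12.$$

Since $b\to\infty$, each parity sample has at least the resolution required there. Also, $\lambda=(1+o(1))2R/(m+1)$. The resulting MSE is at most $(1+o(1))\frac23K\lambda e^{-2R_0}$, as required.

For the lower bound, follow Appendix B. As before, we may assume (B.2) and $\lambda\le3R$. Lemma B.3 with $k=0$ shows that $P=K+m$ for some $m\ge0$, and that

$$R-8\ln R\le R_K\le\frac{KR}{K+m}.$$

Thus $m=O(K\ln R/R)$ and $m+1\le n_0$. Since $R_{K+m+1}=0$, inequality (B.12) gives $\lambda\ge(1-o(1))2R/(m+1)$. The last factor in (B.9) is at least

$$e^{2mR/(K+m)}=(1-o(1))e^{2mR/K}.$$

This proves the lower bound.

Finally, when $K\gg R$, the minimum in Theorem 2 is $(1+o(1))2eR/K$. Comparing with $\Phi=(1+o(1))2eR^2/K$ gives $D_{\rm id}/D^*\to2$. ∎
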